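# THE PRICE OF A LOSS FUNCTION: WHY PHYSICS-INFORMED TRAINING NEEDS NON-GRADIENT UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physics-informed models are trained on residuals but judged by their distance to the solution. Suppose a model class approximates the solution of an evolution equation with error $\varepsilon$ and residual $n\varepsilon$. Minimizing the least-squares residual then guarantees a squared error of order $n^2\varepsilon^2$. We prove that redesigning the loss cannot improve this guarantee. The barrier holds for every loss that is local in time, convex or not, and for every equation with a smooth family of distinct solutions. It also holds for arbitrary nonlocal losses that access the equation only through its residual. Gradient stopping breaks the barrier. We formulate the PitStop method in continuous time and show that it reaches order $n\varepsilon^2$ for any linear features and from any initialization, including for smooth solutions of the Burgers, Euler and Navier–Stokes equations. Finally, we prove that no local update rule does better.

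## 1 INTRODUCTION

Physics-informed learning fits a model to a differential equation without access to its solution (Raissi et al., 2019). It can fail even when the model is able to represent the solution well (Krishnapriyan et al., 2021). A common response is to change the loss. Proposals include adaptive and causal weights (McClenny & Braga-Neto, 2023; Wang et al., 2024), derivative penalties (Yu et al., 2022), weak forms (Kharazmi et al., 2019) and learned losses (Psaros et al., 2022).

The paper *PitStop: Physics-Informed Training with Gradient Stopping*, cited below as [PS], argues that minimization itself has to be given up once solutions are approximate. Its method blocks backpropagation through the earlier state in each time step, and its fixed points are much more accurate in experiments. However, [PS] proves no accuracy advantage, and it compares with only one loss. Its convergence theory is linear and discrete in time, and it asks whether the method survives nonlinearity and continuous time.

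In this work, we prove the thesis of [PS] for guarantees that hold independently of the features, and we answer both questions. Our contributions are:

- **A barrier for losses** (Theorems 2 and 3), which is our main result. No loss that is local in time, and no loss computed from the model and its residual, improves on the worst-case order of plain least squares.
- **A continuous-time PitStop that breaks the barrier** (Theorem 1). Its supervised loss is bounded by the geometric mean of the supervised and physics-informed losses of the best model.
- **Optimality** (Theorem 4). No local way of backpropagating feedback has a better worst-case order.

## 2 PROBLEM SETUP

**Differential equations** Let $H$ be a real Hilbert space of fields with norm $\|\cdot\|$. Let $V\subset H$ be a continuously embedded Banach space of smoother fields that incorporates the spatial boundary conditions. We study

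$$\partial_t y=\mathcal P(y),\qquad y(0)=y^{\rm init},\qquad t\in[0,1].\tag{1}$$

The map $\mathcal P:V\to H$ may depend continuously on $t$. It is Lipschitz on bounded sets, uniformly in $t$. A *trajectory* is a continuous, piecewise $C^1$ map $y:[0,1]\to V$, and its residual is $R(y)=\partial_ty-\mathcal P(y)$. The solution is denoted $y^{\rm sol}$.

Our lower bounds for local methods need only one further property:

**(F)** There are solutions $\psi_s$, $s\in[-1,1]$, such that $(s,t)\mapsto\psi_s(t)\in V$ is smooth and $\|\psi_s(t)-\psi_{s'}(t)\|\ge c_0|s-s'|$ for some $c_0>0$.

Varying the initial state gives (F) near any solution of a smooth ordinary differential equation. For a linear equation, it suffices to add multiples of a smooth homogeneous solution that is nonzero at all times. Section 5 verifies (F) for fluids.

**Loss functions** As in [PS], the physics-informed and supervised losses are

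$$L_{PI}(y)=\|y(0)-y^{\rm init}\|^2+\int_0^1\|R(y)\|^2dt,\qquad L_{SV}(y)=\|y(0)-y^{\rm init}\|^2+\int_0^1\|y-y^{\rm sol}\|^2dt.$$

**Model classes** A model class $\mathcal M$ is a set of trajectories. It is *$(\varepsilon,n)$-accurate* if some $z\in\mathcal M$ satisfies

$$z(0)=y^{\rm init},\qquad\|z(t)-y^{\rm sol}(t)\|\le\varepsilon,\qquad\|R(z)(t)\|\le n\varepsilon\quad\text{for all }t.\tag{2}$$

The integer $n$ is the resolution of the model. For splines with $n$ knots, for instance, differentiating the approximation error costs a factor of order $n$. The simplest linear model is a *segment* $\{(1-\theta)a+\theta b:0\le\theta\le1\}$.

**Local methods** Any lower bound must restrict the loss, since $L_{SV}$ is itself determined by the equation and the initial condition. We call a loss *local with window $r$* if

$$L(y)=L_0\big(y|_{[0,r]},\,y^{\rm init}\big)+\sum_J L_J\big(y|_J\big),\tag{3}$$

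where $J$ runs over finitely many subintervals of $[0,1]$ of length at most $r$. The terms are arbitrary real-valued functions on smooth trajectories. They may be nonlocal in space and tailored to the equation, to $\varepsilon$ and to $n$.

Every integral or collocation sum of a function $\ell(t,y,\partial_ty,\partial_t^2y,\dots)$, plus an initial penalty, is local for all $r>0$. This covers time weights, $L^p$ norms, spatial negative norms, derivative penalties, regularizers of this form, and the principle of Brezis & Ekeland (1976).

Similarly, a *local update rule* assigns to each $y$ a linear functional on variations $v$,

$$g(y)[v]=g_0\big(y|_{[0,r]},y^{\rm init}\big)\big[v|_{[0,r]}\big]+\sum_Jg_J\big(y|_J\big)\big[v|_J\big].\tag{4}$$

Each term is linear in $v$ and depends arbitrarily on its other arguments. A model $y_\theta$ is updated by $\Delta\theta=-\eta\,u(\theta)$, where $u_k(\theta)=g(y_\theta)[\partial_{\theta_k}y_\theta]$. Backpropagating (3), with or without stopped gradients, gives such a rule.

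A *fixed point* in a convex class $\mathcal M$ is a point $\hat y\in\mathcal M$ at which the projected update rests. This means $g(\hat y)[\hat y-z]\le0$ for all $z\in\mathcal M$.

## 3 METHOD

PitStop writes a time step as an implicit part $I$ minus an explicit part $E$, and stops the gradient of $E$. To remove the time grid, we replace the later state $y(t+\tau)$ by $y+\tau\partial_ty$. The step $\tau\in(0,1]$ becomes a hyperparameter.

Choose bounded linear operators $Q(a):V\to H$, continuous in $t$ and in the state $a$, to represent the implicitly treated part of $\mathcal P$. Set

$$I=y+\tau\big(\partial_ty-Q(y)y\big),\qquad E=y+\tau\big(\mathcal P(y)-Q(y)y\big).$$

Then $I-E=\tau R(y)$ exactly, so no discretization error is introduced.

---
**Algorithm 1** Continuous-time PitStop (sg denotes gradient stopping)

1. Evaluate $y=y_\theta$ and its derivatives by automatic differentiation.
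2. Set $I\leftarrow y+\tau\big(\partial_ty-Q(\mathrm{sg}\,y)\,y\big)$ and $E\leftarrow y+\tau\big(\mathcal P(y)-Q(y)y\big)$.
3. Obtain $u$ by backpropagating $\frac12\|y(0)-y^{\rm init}\|^2+\frac1{2\tau}\int_0^1e^{-\lambda t}\|I-\mathrm{sg}\,E\|^2dt$.
4. Set $\theta\leftarrow\theta-\eta u$, project onto the parameter set, and repeat.
---

Each iteration takes one backward pass. The resulting rule is local for every window:

$$g_{PS}(y)[v]=\langle y(0)-y^{\rm init},v(0)\rangle+\int_0^1e^{-\lambda t}\big\langle R(y),\;v+\tau(\partial_tv-Q(y)v)\big\rangle\,dt.\tag{5}$$

The test function in (5) is the one used by streamline diffusion and Galerkin least-squares finite elements, as discussed in Section 6.

## 4 THEORY

Call a trajectory $z$ *$K$-regular* if, for all $t$ and all $a\in V$, the difference $d=a-z(t)$ satisfies

$$\langle\mathcal P(a)-\mathcal P(z(t)),d\rangle\le K\|d\|^2,\qquad\|\mathcal P(a)-\mathcal P(z(t))-Q(a)d\|\le K\|d\|.\tag{6}$$

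If $\mathcal P$ is a dissipative linear operator $Q$ plus a term that is $K$-Lipschitz in $H$, every trajectory is $K$-regular. For the fluid equations of Section 5, it suffices that $\|\nabla z\|_\infty\le K$.

When $y^{\rm sol}$ is $K$-regular, Grönwall's inequality gives $L_{SV}\le2e^{2K+1}L_{PI}$. Hence a global minimizer of $L_{PI}$ over an $(\varepsilon,n)$-accurate class has $L_{SV}=O(n^2\varepsilon^2)$. This is the baseline for our results:

| Training signal | Worst-case order of $L_{SV}$ | Attained by |
|---|---|---|
| The solution itself | $\varepsilon^2$ | Regression |
| Best local update rule | $n\varepsilon^2$ | Algorithm 1 |
| Best local loss | $n^2\varepsilon^2$ | Plain least squares |

All proofs are in Appendix A.

### 4.1 FIXED POINTS AND CONVERGENCE

**Theorem 1: Guarantee for continuous-time PitStop**

*Let $y^{\rm sol}$ and $z$ be $K$-regular. Set $\lambda=2(1+K+\tau K^2)$ and*

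$$B=(1+K)^2\,\tau^{-1}L_{SV}(z)+\tau L_{PI}(z).$$

*Then every trajectory $y$ satisfies*

$$g_{PS}(y)[y-z]\ \ge\ e^{-\lambda}L_{SV}(y)-B.\tag{7}$$

*For a class $\mathcal M$ containing $z$, this has three consequences.*

*(a) If $\mathcal M$ is convex, every fixed point has $L_{SV}(\hat y)\le e^\lambda B$.*

*(b) Let $\mathcal M=\{y_\theta\}$ be affine in $\theta$ on a compact convex parameter set of diameter $D$. Run $m$ iterations from any initialization, using unbiased estimates of $u$ with second moment at most $G^2$ and the learning rate $\eta=D/(G\sqrt m)$. The averaged iterate satisfies*

$$\mathbb E\,L_{SV}(y_{\bar\theta})\le e^\lambda\big(B+DG/\sqrt m\big).$$

*(c) Let $\mathcal M$ be arbitrary, and compare two models through $\Gamma(a,b)=g_{PS}\big(\tfrac{a+b}2\big)\big[\tfrac{a-b}2\big]$. Every minimizer $\hat y\in\mathcal M$ of $\sup_{b\in\mathcal M}\Gamma(\cdot,b)$ has $L_{SV}(\hat y)\le18e^\lambda B$.*

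Balancing $\tau$ gives

$$L_{SV}(\hat y)\le C_K\sqrt{L_{SV}(z)\,L_{PI}(z)}.$$

Under (2), the choice $\tau=1/n$ gives $L_{SV}(\hat y)=O(n\varepsilon^2)$.

Inequality (7) requires neither that $y$ is close to the solution nor that it is $K$-regular. This is why the convergence in (b) is global for nonlinear equations. Random collocation is covered by the unbiased estimates. For a nonlinear network, part (a) applies at every zero of the update, with $\mathcal M$ the affine tangent space of the network at that point.

### 4.2 LOCAL LOSSES

**Theorem 2: No local loss improves on least squares**

*Assume (F). There are $c>0$ and $n_0$, depending only on the equation and the family $\psi_s$, with the following property. Let $n\ge n_0$, and let $L$ be any local loss with window $r\le1/(5n)$.*

*(a) For $0<\varepsilon\le1/n$, there are an initial condition and an $(\varepsilon,n)$-accurate class of two trajectories on which $L$ has a global minimizer $\hat y$ with*

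$$L_{SV}(\hat y)\ge c\,n^2\varepsilon^2.\tag{8}$$

*(b) Let $L$ be lower semicontinuous on segments. For $0<\varepsilon\le1/n^2$, there are an initial condition and an $(\varepsilon,n)$-accurate segment on which $L$ has a local minimizer satisfying (8). If $L$ is convex on segments, this minimizer is global.*

*For linear equations, both parts hold for every $\varepsilon>0$.*

The proof uses trajectories that hop between neighboring exact solutions $n$ times. A window sees at most one hop, so it cannot tell whether the hops cancel or accumulate. The work lies in making the two behaviors have exactly the same statistics in every window, since the loss may depend arbitrarily on time and state.

All trajectories in these classes are smooth and meet the initial condition exactly. For $\varepsilon\le1/n$ they are also bounded in $V$, uniformly in $n$. For the equations of Section 5, Theorem 1 therefore applies to the very same instances and gains a factor of order $n$.

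The gap can decide convergence. At $\varepsilon=1/n$, the error in (8) stays bounded away from zero, while the bound from Theorem 1 is $O(1/n)$.

### 4.3 NONLOCAL LOSSES

Weak forms, integral forms and space-time negative norms are not local in time. Our next result drops locality, and assumes instead that the loss learns about the equation only through the residual.

**Theorem 3: No function of the model and its residual improves on least squares**

*There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\varepsilon>0$. Let $L$ be any real-valued function of the triple $(y,R(y),y^{\rm init})$ for smooth trajectories in $\mathbb R^4$. Then each of the statements (a) and (b) of Theorem 2 holds, without restriction on $\varepsilon$, for some equation $\partial_ty=P(t)y$ with a smooth skew-symmetric matrix $P(t)$ of norm $O(n)$.*

These equations are linear and conserve the norm, so Theorem 1 applies with $K=0$. On the same segments, all fixed points of Algorithm 1 with $\tau=1/n$ have $L_{SV}\le2e^2n\varepsilon^2$. Here $Q=P$, so the algorithm uses only $y^{\rm init}$, $y_\theta$, $R(y_\theta)$ and their parameter derivatives. The barrier thus comes from assigning a score to one model at a time.

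### 4.4 OPTIMALITY

**Theorem 4: No local update rule improves on gradient stopping**

*Assume (F). There are $c>0$ and $n_0$, depending only on the equation and the family, with the following property. Let $n\ge n_0$ and $0<\varepsilon\le1/n$, and let $g$ be any local update rule with window $r\le1/(5n)$. Then there are an initial condition and an $(\varepsilon,n)$-accurate segment on which $g$ has a fixed point with*

$$L_{SV}(\hat y)\ge c\,n\varepsilon^2.$$

*For linear equations, this holds for every $\varepsilon>0$.*

An update rule pairs each hop with a variation $v$, and that variation can carry the accumulated drift. This lets it detect a net drift larger than about $\sqrt n$ hops. The proof constructs a drift of order $\sqrt n$ that no such pairing detects.

## 5 EXAMPLES

The following examples are worked out analytically.

**Toy example** Adaptive weights are often computed globally and then frozen, which falls outside Theorems 2 and 3. They meet the same barrier.

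Take a linear equation with a smooth, nonvanishing homogeneous solution $\psi$, and divide $[0,1]$ into $n$ cells. Let $a(t)$ and $b(t)$ be smooth staircases that start at zero and rise by one inside each odd and each even cell, respectively. Consider

$$y_\theta=y^{\rm sol}+\varepsilon(a-\theta b)\psi,\qquad R(y_\theta)=\varepsilon(\dot a-\theta\dot b)\psi.$$

At $\theta=1$, the error is $O(\varepsilon)$ and the residual is $O(n\varepsilon)$. But $\dot a$ and $\dot b$ have disjoint supports, so $\theta=0$ minimizes $|R|$ at every point simultaneously. It is therefore a minimizer under every nonnegative reweighting or resampling, although its error has order $n\varepsilon$.

**Harmonic oscillator** The gap between least squares and gradient stopping also appears for standard features. Consider $\dot y=i\omega y$ with $y(0)=1$, and continuous piecewise linear models with $p\ge\omega$ equal pieces.

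On each piece, $R$ is affine with slope $-i\omega\dot y$. Hence $\|\dot y\|_{L^2}\le\sqrt{12}\,(p/\omega)\|R\|_{L^2}$. The least-squares minimizer has $\|R\|_{L^2}^2\le L_{PI}(0)=1$. Since $\omega|y|\le|\dot y|+|R|$, it satisfies

$$\|y\|_{L^2}\le1/\omega+\sqrt{12}\,p/\omega^2.$$

It collapses to zero as $\omega\to\infty$ whenever $p=o(\omega^2)$. This is the kind of failure that [PS] observed on this equation.

The interpolant of the solution satisfies (2) with $n=p$ and $\varepsilon=2\omega^2/p^2$. Theorem 1 gives $L_{SV}=O(\omega^4/p^3)$, so gradient stopping succeeds as soon as $p\gg\omega^{4/3}$.

**Burgers' equation** On the circle, take $H=L^2$, $V=C^2$ and $\nu\ge0$, with

$$\mathcal P(a)=\nu a_{xx}-aa_x,\qquad Q(a)v=\nu v_{xx}-av_x.$$

For $d=a-z$, we have $\mathcal P(a)-\mathcal P(z)-Q(a)d=-d\,z_x$. Integration by parts gives

$$\langle\mathcal P(a)-\mathcal P(z),d\rangle=-\nu\|d_x\|^2-\tfrac12\textstyle\int z_xd^2.$$

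Thus (6) holds with $K=\|z_x\|_\infty$.

**Navier–Stokes equations** On a torus of any dimension, let $H$ and $V$ be the divergence-free fields in $L^2$ and $C^2$. With the Leray projection $\Pi$ and $\nu\ge0$, take

$$\mathcal P(a)=\nu\Delta a-\Pi(a\cdot\nabla a),\qquad Q(a)v=\nu\Delta v-\Pi(a\cdot\nabla v).$$

Then $\mathcal P(a)-\mathcal P(z)-Q(a)d=-\Pi(d\cdot\nabla z)$ and $\langle Q(a)d,d\rangle\le0$. Thus (6) holds with $K=\|\nabla z\|_\infty$, independently of the viscosity.

For both fluid equations, any smooth solution $y$ yields (F) through its Galilean boosts $\psi_s(t,x)=y(t,x-st\mathbf e)+s\mathbf e$, where $\mathbf e$ is a unit vector. Indeed, $\psi_s-\psi_{s'}$ has spatial mean $(s-s')\mathbf e$. Theorems 1, 2 and 4 therefore all apply.

## 6 RELATED WORK

The closest precedent for Theorem 1 is in finite elements. The test function in (5) goes back to Brooks & Hughes (1982) and Hughes et al. (1989). Its loss of only half an order was proved by Johnson et al. (1984), and for incompressible flow by Johnson & Saranen (1986). Our proof of (7) adapts their energy argument to arbitrary trajectories. Zhou (1997) showed sharpness for streamline diffusion itself, whereas Theorem 4 covers all local rules. Part (b) of Theorem 1 uses the standard estimate of Zinkevich (2003). The midpoint comparison in part (c) is borrowed from robust estimation (Baraud, 2011).

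For linear equations, (5) agrees, up to its weights, with the first inner step of the implicit pseudo-time method of Cao & Zhang (2023), which was studied empirically. Cohen et al. (2023) analyze a semi-gradient method for monotone elliptic equations at infinite width. Shen et al. (2026) analyze stopped objectives at infinite capacity. The approximation error that drives our results is absent in those limits. Mishra & Molinaro (2023) give upper bounds for the residual loss, and Esteve-Yagüe et al. (2026) exhibit failures of that particular loss.

In reinforcement learning, Tsitsiklis & Van Roy (1997) bound the error of temporal-difference fixed points, and Scherrer (2010) compares them with least-squares residual minimizers. Mou et al. (2020) and Amortila et al. (2023) prove lower bounds that arise from limited data. Our lower bounds grant exact residuals, and they separate whole families of losses from non-gradient updates. We know of no earlier separation of this kind. The use of locally indistinguishable instances is familiar from distributed computing (Linial, 1992).

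## 7 CONCLUSION

Over arbitrary model classes, minimizing a local or residual-based loss amplifies the approximation error by a factor of order $n$. Gradient stopping reduces this factor to $\sqrt n$, which is optimal among local rules. The advantage persists with nonlinear dynamics and automatic differentiation, so continuous time is no obstacle to the proposal of [PS].

Our results have limits. The lower bounds use adversarial model classes, so a loss tuned to one architecture may do better on that architecture. The upper bound needs a regular solution and suitable values of $\tau$ and $\lambda$, and it does not cover shocks. We prove convergence of training only for models that are linear in their parameters. Convergence for general networks remains open.

# Appendix

## A MATHEMATICAL PROOFS

### A.1 THEOREM 1

**Proof of (7)** Write $\delta=y-y^{\rm sol}$, $f=z-y^{\rm sol}$ and $d=y-z=\delta-f$. By the regularity of $z$,

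$$\partial_td-Q(y)d=R(y)-R(z)+q,\qquad\|q\|\le K\|d\|.$$

The test function in (5) is therefore $\delta+\tau R(y)+\xi$, where $\xi=-f-\tau R(z)+\tau q$. Since $\tau\le1$,

$$\|\xi\|\le(1+K)\|f\|+\tau\|R(z)\|+\tau K\|\delta\|.$$

Completing the square gives

$$\langle R(y),\tau R(y)+\xi\rangle\ge-\frac{\|\xi\|^2}{4\tau}\ge-\frac{(1+K)^2}{\tau}\|f\|^2-\tau\|R(z)\|^2-\tau K^2\|\delta\|^2.$$

By the regularity of $y^{\rm sol}$,

$$\langle R(y),\delta\rangle\ge\tfrac12\tfrac d{dt}\|\delta\|^2-K\|\delta\|^2.$$

Integration by parts gives

$$\int_0^1e^{-\lambda t}\,\tfrac12\tfrac d{dt}\|\delta\|^2dt\ge-\tfrac12\|\delta(0)\|^2+\tfrac\lambda2\int_0^1e^{-\lambda t}\|\delta\|^2dt.$$

The initial term of (5) is at least $\frac34\|\delta(0)\|^2-\|f(0)\|^2$. We add these estimates and use $\lambda/2-K-\tau K^2=1$ to obtain

$$g_{PS}(y)[d]\ge\tfrac14\|\delta(0)\|^2+\int_0^1e^{-\lambda t}\|\delta\|^2dt-B.$$

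Since $e^{-\lambda}\le\frac14$, this proves (7).

**Proof of (a)** At a fixed point, the left side of (7) is nonpositive.

**Proof of (b)** Let $z=y_{\theta^*}$. Since the model is affine, $u(\theta)\cdot(\theta-\theta^*)=g_{PS}(y_\theta)[y_\theta-z]$. Projection is nonexpansive, so (7) gives

$$\mathbb E|\theta_{k+1}-\theta^*|^2\le\mathbb E|\theta_k-\theta^*|^2-2\eta\big(e^{-\lambda}\,\mathbb EL_{SV}(y_{\theta_k})-B\big)+\eta^2G^2.$$

Sum over $0\le k<m$ and divide by $2\eta m$. The claim follows from the convexity of $L_{SV}$, with $\bar\theta=\frac1m\sum_{k<m}\theta_k$.

**Proof of (c)** Applying (7) at the midpoint gives

$$\Gamma(a,z)\ge e^{-\lambda}L_{SV}\big(\tfrac{a+z}2\big)-B\ge-B.$$

Since $\Gamma$ is antisymmetric, $\sup_b\Gamma(z,b)\le B$. Minimality then gives $\Gamma(\hat y,z)\le B$, and hence $L_{SV}(\frac{\hat y+z}2)\le2e^\lambda B$. Finally,

$$L_{SV}(\hat y)\le8L_{SV}\big(\tfrac{\hat y+z}2\big)+2L_{SV}(z)\le18e^\lambda B.\qquad\blacksquare$$

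### A.2 HOPPING TRAJECTORIES

From here on, $C$, $c$ and $O(\cdot)$ denote constants and bounds that are independent of $n$, $\varepsilon$, the amplitude $A$ below, and the training method. In each proof, $\kappa\in(0,1]$ is chosen small in terms of these constants, and $n_0$ is chosen afterwards. All random trajectories take finitely many values, so no measurability or integrability is required of $L$ or $g$.

**Definition (Staircase)** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-\frac18]$ and $1$ on $[\frac18,\infty)$. Put $t_j=j/n$. The staircase of a sequence $\sigma_0,\dots,\sigma_n$ is

$$\sigma(t)=\sigma_0+\sum_{j=1}^n(\sigma_j-\sigma_{j-1})\,\chi\big(nt-j+\tfrac12\big).$$

It varies only on the intervals $S_j=\big[\frac{j-5/8}n,\frac{j-3/8}n\big]$. A window of length $r\le1/(5n)$ meets at most one $S_j$, and the initial window $[0,r]$ meets none.

**Definition (Clock)** Let $3\le N\le n$ and $\gamma=2\pi/N$. Let $U$ be uniform on $\gamma\mathbb Z/2\pi\mathbb Z$, and let $X$ be an independent uniform sign. A *walk* is an integer sequence with $k_0=0$ and $k_j-k_{j-1}=\pm1$. Its clock is

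$$\Phi_j=U+X\gamma k_j.$$

Let $\zeta=\rho e^{i\varphi}$ be a curve on $[0,1]$ with $\rho(0)=1$, $\varphi(0)=0$ and $0\le\rho\le1$, where $\rho$ and $\varphi$ are 1-Lipschitz. A walk *tracks* $\zeta$ if $|\gamma k_j-\varphi(t_j)|\le2\gamma$ for all $j$. Such a walk exists: the targets $\varphi(t_j)/\gamma$ move by at most one per step, so always stepping toward the target keeps the distance at most one.

For a tracking walk and $0<A\le1$, define

$$\sigma_j=A\rho(t_j)\cos\Phi_j,\qquad y(t)=\psi_{\sigma(t)}(t),\qquad y^{\rm sol}=\psi_{\sigma_0},\qquad y^{\rm init}=\psi_{\sigma_0}(0).\tag{9}$$

The value $\sigma_0=A\cos U$ depends on neither the curve nor the walk.

**Lemma** *The construction has the following properties.*

1. *For a deterministic walk, each pair $(\Phi_{j-1},\Phi_j)$ is uniform on the $2N$ directed edges of the $N$-cycle.*
2. *$|\sigma_j-\sigma_{j-1}|\le2A\gamma$ and $\|R(y)(t)\|\le CA\gamma n$.*
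3. *$\sigma(t)-\sigma_0=A\,\mathrm{Re}\big(e^{iXU}(\zeta(t)-1)\big)+O(A\gamma)$.*
4. *Suppose the real and imaginary parts of $\zeta-1$ are linearly independent. Then $\|y-y^{\rm sol}\|_{L^2}\ge cA$ for every outcome once $N$ is large, with constants depending on $\zeta$.*

**Proof of Lemma** For part 1, the direction $X(k_j-k_{j-1})$ is a uniform sign, and $\Phi_{j-1}$ is uniform given $X$.

Part 2 follows from $1/n\le\gamma$ and the identity $R(y)=\dot\sigma\,\partial_s\psi_s|_{s=\sigma}$.

Part 3 follows from $\cos\Phi_j=\cos(XU+\gamma k_j)$, the tracking property and the Lipschitz bounds.

For part 4, the $L^2$ norm of $\mathrm{Re}(e^{i\alpha}(\zeta-1))$ is continuous and positive in $\alpha$, so it has a positive minimum. Combine this with part 3 and (F). $\blacksquare$

We also use the expansion

$$\psi_s=\psi_0+s\psi_0'+O(s^2),\qquad\psi_0'=\partial_s\psi_s|_{s=0},\tag{10}$$

which holds in $V$, uniformly in $t$.

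For a linear equation, we replace the family by $\psi_0+s\psi_0'$ with $s\in\mathbb R$. It still consists of solutions and obeys the lower bound in (F). The condition $A\le1$ and all $A^2$ terms below then disappear. These are the only places where upper bounds on $\varepsilon$ are used, so the statements for linear equations follow from the same proofs.

### A.3 THEOREM 2

**Proof** Take $N=n$ and $A=\kappa n\varepsilon$, so that $A\gamma=2\pi\kappa\varepsilon$. For $\beta\in\{0,\frac13,\frac23,1\}$, let

$$\zeta_\beta(t)=1-\beta+\beta e^{it}.$$

On $[0,1]$, this curve does not vanish and satisfies $|\dot\zeta_\beta|=\beta\le|\zeta_\beta|\le1$. Its modulus and argument are therefore 1-Lipschitz. Moreover,

$$|\zeta_\beta|=|\zeta_{1-\beta}|.\tag{11}$$

Fix a deterministic tracking walk for each $\beta$. Let $y^\beta$ and $\sigma^\beta$ be given by (9), with the same $U$ and $X$ for all $\beta$. In each outcome, the four trajectories share one initial condition and one solution.

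The first term of (3) depends only on $\sigma_0$. Every other term depends only on one pair $(\sigma^\beta_{j-1},\sigma^\beta_j)$. By part 1 of the Lemma and (11), this pair has the same law for $\beta$ and $1-\beta$. Hence

$$\mathbb E\,L(y^\beta)=\mathbb E\,L(y^{1-\beta}).\tag{12}$$

**Part (a)** By (12), some outcome has $L(y^1)\le L(y^0)$. Since $\zeta_0=1$, parts 2 and 3 of the Lemma show that $y^0$ satisfies (2) for small $\kappa$. Part 4 gives $L_{SV}(y^1)\ge cA^2$. Thus $y^1$ is the required global minimizer on $\{y^0,y^1\}$.

**Part (b)** By (12), some outcome has $L(y^{2/3})\le L(y^{1/3})$. Put $z=2y^{1/3}-y^{2/3}$, so that $z(0)=y^{\rm init}$.

Since $2(\zeta_{1/3}-1)=\zeta_{2/3}-1$, part 3 of the Lemma gives $2\sigma^{1/3}-\sigma^{2/3}-\sigma_0=O(A\gamma)$. With (10) and $\varepsilon\le n^{-2}$, we obtain

$$\|z-y^{\rm sol}\|\le C(A\gamma+A^2)\le C\kappa\varepsilon.$$

The residual is

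$$R(z)=2R(y^{1/3})-R(y^{2/3})+\big(\mathcal P(y^{1/3})-\mathcal P(y^{2/3})\big)+\big(\mathcal P(y^{1/3})-\mathcal P(z)\big).$$

All three trajectories lie within $CA$ of $\psi_0$ in $V$. Hence $\|R(z)\|\le C(A\gamma n+A)\le C\kappa n\varepsilon$, and $z$ satisfies (2) for small $\kappa$.

Consider the segment $y_\theta=(1-\theta)z+\theta y^{2/3}$. Its midpoint is $y^{1/3}$, so $L(y_1)\le L(y_{1/2})$. By lower semicontinuity, the minimum of $L$ over $\theta\in[\frac12,1]$ is therefore attained at some $\hat\theta>\frac12$. This point is a local minimizer on the whole segment, and a global one if $L$ is convex there. By part 4 of the Lemma,

$$\|y_{\hat\theta}-y^{\rm sol}\|_{L^2}\ge\tfrac12cA-\varepsilon\ge\tfrac14c\kappa n\varepsilon$$

for $n\ge n_0$. $\blacksquare$

### A.4 THEOREM 3

**Proof** We place each hop in an independent random frame, which hides its direction relative to the other hops.

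**Planar paths** Identify $\mathbb R^2$ with $\mathbb C$. Put $\gamma=2\pi/n^2$ and $A=\kappa n^2\varepsilon$, so that $A\gamma=2\pi\kappa\varepsilon$. For $\beta\in\{0,\frac12,1\}$, fix a walk with $|k_j^\beta-\beta j|\le1$. Let $k^\beta(t)$ be its staircase, and set $x^\beta(t)=Ae^{i\gamma k^\beta(t)}$. Since $(\gamma n)^2=2\pi\gamma$,

$$x^\beta(t)=A+iA\gamma\beta nt+O(A\gamma),\qquad|\dot x^\beta|\le CA\gamma n.\tag{13}$$

**The equation** Let $O_1,\dots,O_n$ be independent uniform elements of the dihedral symmetry group of the polygon $\{Ae^{i\gamma k}:k\in\mathbb Z\}$. Let $\iota_j$ embed $\mathbb R^2$ as the first factor of $\mathbb R^2\oplus\mathbb R^2$ for odd $j$, and as the second factor for even $j$.

Define a smooth $4\times2$ matrix $W(t)$ as follows. For $1\le j<n$ and $|nt-j|\le\frac12$, set

$$W(t)=\cos\vartheta\;\iota_jO_j+\sin\vartheta\;\iota_{j+1}O_{j+1},\qquad\vartheta=\tfrac\pi2\chi(nt-j).$$

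Extend $W$ by constants to the two ends of $[0,1]$. Then $W=\iota_jO_j$ on $S_j$. Consecutive embeddings have orthogonal ranges, so $W^\top W=1$ and $W^\top\dot W=0$.

The matrix $P=\dot WW^\top-W\dot W^\top$ is skew-symmetric, has norm $O(n)$, and satisfies $PW=\dot W$. For the equation $\partial_ty=Py$, it follows that $R(Wx)=W\dot x$ for every planar path $x$. Let $y^{\rm sol}$ be the image under $W$ of the constant path $x=A$, and put $y^\beta=Wx^\beta$. Then $y^\beta(0)=y^{\rm init}$.

**Indistinguishability** Consider the directed polygon edges

$$\mathfrak e_j=\big(O_jx^\beta(t_{j-1}),\,O_jx^\beta(t_j)\big),\qquad1\le j\le n.$$

The dihedral group acts transitively on directed edges. Thus the $\mathfrak e_j$ are independent and uniform, whatever $\beta$ is.

On $S_j$, the trajectory $y^\beta$ follows the embedded short arc of $\mathfrak e_j$ with the fixed profile $\chi$, and its residual is $\partial_ty^\beta$. Outside the $S_j$, the residual vanishes. Between $S_j$ and $S_{j+1}$, the trajectory is a fixed time-dependent combination of the head of $\mathfrak e_j$ and the tail of $\mathfrak e_{j+1}$. Before $S_1$ and after $S_n$, it is constant.

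Therefore $(y^\beta,R(y^\beta),y^{\rm init})$ is a function of $(\mathfrak e_1,\dots,\mathfrak e_n)$, and this function does not depend on $\beta$. Hence $\mathbb EL$ is the same for all three values of $\beta$.

**Conclusion** Since $W$ is an isometry, (13) shows that both $y^0$ and $z=2y^{1/2}-y^1$ satisfy (2) for small $\kappa$. It also gives $\|y^1-y^{\rm sol}\|_{L^2}\ge c\kappa n\varepsilon$ for large $n$.

An outcome with $L(y^1)\le L(y^0)$ proves (a). For (b), take an outcome with $L(y^1)\le L(y^{1/2})$. The segment from $z$ to $y^1$ has midpoint $y^{1/2}$, so the last paragraph of A.3 applies. $\blacksquare$

### A.5 THEOREM 4

**Proof** We construct a random trajectory $y$ and a random variation $v$ with $\mathbb E\,g(y)[v]=0$. In every outcome, $y$ will be far from the solution and $y-v$ will satisfy (2).

**The trajectory** Take $N=\lceil\sqrt n\rceil$ and $A=\kappa\sqrt n\,\varepsilon$. Then $A\le1$, $A\gamma\le2\pi\kappa\varepsilon$ and $A^2\le\kappa\varepsilon$. Use the curve $\zeta(t)=\cos t\;e^{it}$.

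Put $\mu=1/(n\gamma)$, which is at most $\min(1,\gamma)$. Let $\xi$ be uniform on $[0,1)$ and independent of $(U,X)$. Define

$$k_j=2\big\lfloor j(1+\mu)/2+\xi\big\rfloor-j.$$

This is a walk with $\mathbb Ek_j=j\mu$ and $|k_j-j\mu|\le2$. Since $\gamma j\mu=t_j$, it tracks $\zeta$ in every outcome.

Define $y$ by (9). The real and imaginary parts of $\zeta-1$ are $-\sin^2t$ and $\sin t\cos t$, which are linearly independent. By part 4 of the Lemma, every outcome has

$$L_{SV}(y)\ge cA^2=c\kappa^2n\varepsilon^2.\tag{14}$$

**The variation** Let $D_j=X(k_j-k_{j-1})$. The pair $(\Phi_{j-1},\Phi_j)$ carries the same information as $(\Phi_j,D_j)$, and $\Phi_j$ is independent of $(X,\xi)$. The increment $k_j-k_{j-1}$ has mean $\mu$ and is independent of the uniform sign $X$. Therefore

$$\mathbb E[X\mid\Phi_{j-1},\Phi_j]=\mu D_j.$$

For $1\le j\le n$, set

$$b_j=-A\sin t_{j-1}\,\sin\Phi_j\;(X-\mu D_j).$$

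Then $b_1=0$ and

$$\mathbb E[b_j\mid\Phi_{j-1},\Phi_j]=0.\tag{15}$$

The tracking property gives

$$\sigma_0=A\cos(\Phi_j-Xt_j)+O(A\gamma)=\sigma_j+AX\sin t_j\sin\Phi_j+O(A\gamma).$$

Since $\mu\le\gamma$ and $1/n\le\gamma$, it follows that $b_j=\sigma_j-\sigma_0+O(A\gamma)$. In particular, $|b_{j+1}-b_j|\le CA\gamma$.

We interpolate these values with switches halfway between those of $\sigma$:

$$b(t)=\sum_{j=1}^{n-1}(b_{j+1}-b_j)\chi(nt-j),\qquad v=b\,\psi_0',\qquad z=y-v.$$

Then $b(0)=0$, $|\sigma-\sigma_0-b|\le CA\gamma$, $|b|\le2A$ and $|\dot b|\le CA\gamma n$. By (10),

$$\|z-y^{\rm sol}\|\le C(A\gamma+A^2)\le C\kappa\varepsilon.$$

Also, $R(z)=R(y)-\partial_tv+\mathcal P(y)-\mathcal P(z)$ has norm at most $C(A\gamma n+A)\le C\kappa n\varepsilon$. For small $\kappa$, the trajectory $z$ satisfies (2) in every outcome.

**Cancellation** Each window in (4) falls into one of three cases.

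- *It lies before $S_1$.* Then $v=0$ on it. This case includes the initial window.
- *It meets $S_j$.* The switches of $b$ are at distance at least $1/(4n)>r$ from $S_j$, so $v=b_j\psi_0'$ on the window. There, $y$ is determined by $(\Phi_{j-1},\Phi_j)$. Linearity in $v$ and (15) show that the term has mean zero.
- *It lies between $S_j$ and $S_{j+1}$, or after $S_j$ with $j=n$.* There, $y$ is determined by $\Phi_j$. The variation is a combination of deterministic functions with coefficients $b_j$ and $b_{j+1}$, or with $b_n$ alone. By (15), these coefficients have conditional mean zero given $\Phi_j$. The term again has mean zero.

Hence $\mathbb E\,g(y)[y-z]=0$, and some outcome has $g(y)[y-z]\le0$. In that outcome, $y$ is a fixed point on the $(\varepsilon,n)$-accurate segment from $z$ to $y$. Inequality (14) completes the proof. $\blacksquare$
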